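# Near-tight Sum-of-Squares lower bounds for Sparse Principal Components Analysis in all parameter regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse PCA looks for a $k$-sparse direction of large variance in $m$ samples from $\mathbb R^d$. Potechin and Rajendran proved that on pure noise, Sum-of-Squares (SoS) of degree $d^{C\varepsilon}$ has value at least about $m+\sqrt{m\min(d^{1-\varepsilon},k^{2-\varepsilon})}$. In this work, we determine the excess of the SoS value over $m$, up to polylogarithmic factors, for all $m,d,k$ and all degrees from polylogarithmic up to $k$. This gives the optimal degree in their theorem. It also shows that their bound on the value can be improved by a polynomial factor when there are fewer samples than dimensions. Our lower bound is unconditional and applies to every semidefinite relaxation of comparable size.

## 1 Introduction

Principal components analysis (PCA) summarizes a dataset by its directions of largest variance. Sparse PCA asks for such a direction with few nonzero coordinates, which makes it easier to interpret and to estimate. If the samples are the rows of $S\in\mathbb R^{m\times d}$, the problem is

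$$\text{maximize }\ \tfrac1k\|Sx\|^2\ \text{ such that }\ x_j^3=x_j\ \text{ for all } j\le d,\quad \sum_j x_j^2=k. \tag{1}$$

Suppose that $S$ has independent $\mathcal N(0,1)$ entries. A fixed feasible $x$ then has expected value $m$, and a covariance spike of strength $\lambda$ along $x$ would raise this to $m+m\lambda$. The excess of a relaxation's value over $m$ therefore tells us which spikes it can rule out.

Potechin and Rajendran [1, Theorem 3.1] showed that SoS of degree $d^{C\varepsilon}$, for a small unspecified $C$, has value at least $m+m\lambda-o(1)$ when $m\lambda^2\le\min(d^{1-\varepsilon},k^{2-\varepsilon})$, under mild side conditions. This leaves open both the right degree and the right value.

*What value does degree $D$ Sum-of-Squares give for Sparse PCA, and can another semidefinite program of the same size do better?*

The answer is governed by the following function, where $s$ ranges over positive integers:

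$$\Phi(D)=k\cdot\inf_{s\ge1}\left(\frac{d+\sqrt{dD\,(1+m/D)^s}}{k}\right)^{1/s}. \tag{2}$$

**Theorem 1.1 (informal).** *For $\mathrm{polylog}(md)\le D\le k$, degree $D$ SoS has value $m+\widetilde\Theta(\Phi(D))$. Every semidefinite relaxation of size $(md)^D$ has value $m+\widetilde\Omega(\Phi(D))$.*

The formal statements are Theorems 3.1 and 3.2. They improve on [1] in three ways.

1. In the range covered by [1], we obtain the optimal exponent in the degree.
2. For $m\ll d\ll k^2$, we obtain the right value, which can be polynomially larger.
3. The lower bound is not specific to SoS, so SoS is near-optimal among semidefinite relaxations of (1).

## 2 Sum-of-Squares algorithms

**Definition 2.1 (Degree $D$ SoS).** A degree $D$ pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ that has $\tilde{\mathbb E}[1]=1$, vanishes on multiples of the constraints, and is nonnegative on squares. We write $\mathrm{SoS}_D(S)$ for the supremum of $\tilde{\mathbb E}\|Sx\|^2/k$ under the constraints of (1).

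### 2.1 Related algorithmic techniques

Let $\mathcal X$ be the feasible set of (1). The following is the usual model of semidefinite extended formulations, see [2].

**Definition 2.2 (Semidefinite relaxation).** A relaxation of size $r$ is a set $\mathcal R$ of symmetric $d\times d$ matrices that contains $xx^T/k$ for all $x\in\mathcal X$ and is a linear image of an affine slice of the $r\times r$ positive semidefinite (PSD) cone. It may depend on $m,d,k$ but not on $S$. Its value is $\mathrm{val}_{\mathcal R}(S)=\sup_{X\in\mathcal R}\langle S^TS,X\rangle$.

Through its moment matrix, degree $D\ge2$ SoS is such a relaxation, of size at most $d^D$.

## 3 Lower bounds for Sparse Principal Components Analysis

Throughout, $n=md$, $\log^4n\le k\le d$, and $S$ is a standard Gaussian $m\times d$ matrix. All constants are absolute. Asymptotic statements refer to $n\to\infty$ and are uniform in the other parameters.

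**Theorem 3.1.** *There is a constant $c>0$ such that for every $1\le D\le k$ and every relaxation $\mathcal R$ of size at most $n^D$, with high probability,*
$$\mathrm{val}_{\mathcal R}(S)\ge m+\frac{c\,\Phi(D)}{\log^{3/2}n}.$$
*In particular, this holds for degree $D$ SoS.*

**Theorem 3.2.** *There is a constant $C$ such that for every $\log^2n\le D\le k$, with high probability,*
$$\mathrm{SoS}_D(S)\le m+\Phi(D)\log^Cn.$$

We will use three properties of $\Phi$:

$$k\le\Phi(D)\le k\sqrt{1+m/D},\qquad \Phi(D)\ge\sqrt{m\min(d,k^2/D)},\qquad \Phi(D)\le\sqrt{D'/D}\,\Phi(D')\ \text{ for } D'\ge D. \tag{3}$$

The first follows from $d\ge k$ and from letting $s\to\infty$. The second holds because the $s$-th term of (2) is at least $k\sqrt{m/D}\,(\sqrt{dD}/k)^{1/s}$. The third holds term by term.

We now compare with [1], where the input size is $d^{O(1)}$.

1. By (3), the SoS value is at least $m+m\lambda$ whenever $m\lambda^2\le c^2\min(d,k^2/D)/\log^3n$. So the conclusion of [1, Theorem 3.1] holds up to degree $c^2k^\varepsilon/\log^3n$. This exponent is optimal. If $m\lambda^2=k^{2-\varepsilon}$ and $m\ge k$, then Theorem 3.2 gives value at most $m+m\lambda/2$ at degree $k^\varepsilon\,\mathrm{polylog}\,n$.

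2. Take $m=d^{2/3}$ and $k=d^{3/4}$. The excess obtained in [1] is below $d^{5/6}$. The correct excess, up to logarithms, is as follows.

| Degree $D$ | up to $d^{1/3}$ | $d^{1/3}$ to $d^{3/8}$ | $d^{3/8}$ to $d^{1/2}$ | $d^{1/2}$ to $d^{2/3}$ | $d^{2/3}$ to $k$ |
|---|---|---|---|---|---|
| Excess | $d^{23/24}D^{-1/4}$ | $d^{7/8}$ | $dD^{-1/3}$ | $d^{13/12}D^{-1/2}$ | $d^{3/4}$ |

3. The larger values do not conflict with the spectral tests that detect the spiked covariance model when $m\lambda^2\gg d$. A certificate must rule out every kind of sparse component, and we use a planted distribution that is harder to detect.

**Prior work on algorithms.** The term $s=1$ of (2) is the spectral bound. The limit $s\to\infty$ is the subexponential tradeoff of Ding, Kunisky, Wein and Bandeira [3], for which d'Orsi, Kothari, Novikov and Steurer [4] gave SoS certificates. The work [4] also certifies $O(sk(d/k)^{1/s})$ when $d$ exceeds $m^s$ by logarithmic factors. Diakonikolas, Hopkins, Pensia and Tiegel [5] essentially obtain the term $s=2$ at $D=1$. Guruswami, Hsieh and Raghavendra [6] give subexponential certificates for the related problem of subspace distortion. Theorem 3.2 attains every term of (2) across the whole range of degrees.

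**Prior work on hardness.** Before [1], SoS lower bounds in this model were known at degree 2 [7] and degree 4 [8], and the Wigner model was treated in [9]. Lower bounds against low-degree polynomials appear in [3, 4, 5, 10]. Those in [4] already use a planted distribution with matching moments, an idea developed in [11]. They predict the terms $k(d/k)^{1/s}$ in part of the parameter range, but they are not SoS lower bounds.

## 4 Related work

Our solution is obtained by pseudo-calibration [12]. SoS lower bounds for moment-matching distributions were proved in [13], at slowly growing degree. The proofs in [1, 12, 13] use graph matrices, whereas we prove positivity through a general inequality for matrix-valued functions.

The closest work to that inequality concerns extended formulations. Lee, Raghavendra and Steurer [2] approximate PSD-valued functions by low-degree squares. Kothari and Lin [14] and the paper [15] show that applying noise first makes such approximations much more efficient. Theorem C.1 is a dual statement of this kind. We prove it by tensorizing a two-point inequality, in the style of matrix hypercontractivity [16].

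## 5 Conclusion

We have determined the power of SoS, and of semidefinite relaxations in general, for the program (1) up to polylogarithmic factors. We have not tried to optimize these factors. For degrees below $\log^2n$ we prove only the lower bound, and we do not address the Tensor PCA theorem of [1].

## A Overview and proof techniques

**Lower bound.** We work with the signs of the entries of $S$. We bias about $k$ columns along a hidden vector, and we adjust the other columns to cancel as many moments of this bias as possible (Appendix B). Truncating the likelihood ratio destroys positivity, but Appendix C shows that noise restores it up to an exponentially small error. Appendix D corrects this error and returns to Gaussian inputs.

**Upper bound.** In Appendix E, we split the columns into blocks and multiply one statistic from each block. As in [6], this limits the influence of a few exceptional columns. As in [5], we separate repeated columns from distinct ones. The gain in the degree comes from symmetrization, as in [17].

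**Standard tools.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{S_p}$ for Schatten norms, and $X_-\succeq0$ for the negative part of a symmetric matrix. For a matrix-valued $f$, we let $\|f\|_{L^2}^2=\mathbb E\|f\|_F^2$. On the cube, $f^{\le R}$ is the part of $f$ of degree at most $R$, and $\mathrm T_\rho$ multiplies the degree $j$ part by $\rho^j$.

- *Löwner–Heinz.* On positive definite matrices, $X\mapsto X^\alpha$ is increasing for $\alpha\in[0,1]$ and decreasing for $\alpha\in[-1,0]$.
- *Hypercontractivity* [18]. On the cube, $\|\mathrm T_{1/2}u\|_{L^4}\le\|u\|_{L^2}$. A Gaussian polynomial $\psi$ of degree $L$ has $\|\psi\|_{L^p}\le p^{L/2}\|\psi\|_{L^2}$ for $p\ge2$. Both statements hold with values in a Euclidean space.
- *Gaussian bounds.* For standard Gaussian input, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. An $a\times b$ Gaussian matrix has norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$.

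**Fact A.1 (Iterated noncommutative Khintchine inequality [19, 20]).** *Let $X=\sum A_{e_1\dots e_q}g^1_{e_1}\cdots g^q_{e_q}$, where the $A_{e_1\dots e_q}$ are matrices and the $g^i$ are independent standard Gaussian vectors. A flattening is a matrix obtained from the coefficient tensor by attaching each index $e_i$ to either the row index or the column index. For $p\ge2$,*
$$(\mathbb E\|X\|_{S_p}^p)^{1/p}\le(C\sqrt p)^q\max_{\text{flattenings }F}\|F\|_{S_p}.$$

## B Pseudo-calibration

Fix an even integer $R\ge2$, and put $\tau^2=\Phi(R)/(1000k)$. In this section we assume $\tau\ge1$. Let $\kappa=k/(2d)$. Let $t\ge0$ be the largest integer with $(12\tau^2)^t\le d/k$, and put $s=t+1$.

We claim that $\beta=144\tau^2\sqrt{R/m}$ satisfies

$$\beta\le\tfrac14,\qquad \beta^{2s}\le\frac{dR}{4k^2}. \tag{4}$$

To see this, let $M=1+m/R$. By (3), $1000\tau^2\le\sqrt M$. Hence $M\ge2$, so $M\le2m/R$ and $\beta\le\frac14\cdot1000\tau^2/\sqrt M$. This proves the first bound. By (2),
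$$(1000\tau^2)^s\le d/k+\sqrt{dRM^s}/k.$$
Since $d/k<(12\tau^2)^s$ is at most half of the left side, $(1000\tau^2/\sqrt M)^{2s}\le4dR/k^2$. This proves the second bound.

### B.1 Random and planted distributions

Let $z_0=0$ and $z_h=h/t$ for $1\le h\le t$. Lagrange interpolation gives weights $\gamma_0,\dots,\gamma_t$ with $\sum_h\gamma_h(-z_h)^i=\tau^{2i}$ for $0\le i\le t$, and

$$\sum_h|\gamma_h|\le\sum_h\frac{(t(1+\tau^2))^t}{h!\,(t-h)!}\le(12\tau^2)^t\le\frac1{2\kappa}.$$

For $g\in\{\pm1\}^m$, define

$$L_{\pm1}(g)=\prod_{i}\Big(1\pm\frac{\tau g_i}{\sqrt m}\Big),\qquad L_0(g)=\frac1{1-\kappa}\Big(1-\kappa\sum_h\gamma_h\operatorname{Re}\prod_i\big(1+\sqrt{-z_h/m}\;g_i\big)\Big).$$

These functions have mean 1. They are nonnegative because $\tau^2\le m$ by (4), and because each complex product has modulus at most $\sqrt e<2$.

- **Random distribution.** $G$ is uniform in $\{\pm1\}^{m\times d}$, with columns $G_j$.
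- **Planted distribution.** Sample $w\in\{\pm1\}^m$ uniformly. Independently, sample $a_1,\dots,a_d\in\{-1,0,1\}$ with probabilities $\frac\kappa2,1-\kappa,\frac\kappa2$. Then sample $G$ with density $L_{a,w}(G)=\prod_jL_{a_j}(w\circ G_j)$, where $\circ$ is the entrywise product.

The Fourier coefficient of $L_{a_j}$ on a set of size $i$ has the form $b_i(a_j)m^{-i/2}$. By construction, $b_0=1$, $b_1(a_j)=\tau a_j$ and $|b_i|\le\tau^i$. The mean $\bar b_i=\mathbb E\,b_i(a_j)$ vanishes for odd $i$, and for $i\geq 1$ we have $\bar b_{2i}=\kappa(\tau^{2i}-\sum_h\gamma_h(-z_h)^i)$. Therefore

$$\bar b_{2i}=0\ \text{ for }1\le i<s,\qquad|\bar b_{2i}|\le\tfrac kd(12\tau^2)^i\ \text{ for }i\ge s. \tag{5}$$

### B.2 Low-degree bounds

**Lemma B.1.** *For any matrix-valued function $P(a)$, the function $f(G)=\mathbb E_{a,w}[P(a)L_{a,w}(G)]$ satisfies $\|f^{\le R}\|_{L^2}\le2\max_a\|P(a)\|_F$.*

*Proof.* Fix a level $1\le\ell\le R$ and put $\delta=12\sqrt{\ell/m}$, so that $12\tau^2\delta=\beta\sqrt{\ell/R}$. By (4) and (5),

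$$h:=\sum_{i\ge1}\delta^i\bar b_i^2\le\frac{k^2}{d^2}\cdot2\beta^{2s}\frac\ell R\le\frac\ell{2d},\qquad\sum_{i\ge1}\delta^i\,\mathbb E\,b_i^2\le\sum_{i\ge1}(\delta\tau^2)^i\le\frac12.$$

Consider the map $B:\mathbb R^{m+1}\to L^2(a_1)$ given by $B\alpha=\sum_{i\ge0}\alpha_i\delta^{i/2}b_i$. Writing $\alpha=(\alpha_0,\alpha')$, Cauchy–Schwarz gives

$$\|B\alpha\|_{L^2}^2\le\alpha_0^2+2\sqrt h\,|\alpha_0|\|\alpha'\|+\tfrac12\|\alpha'\|^2\le(1+2h)\|\alpha\|^2.$$

Hence $\|B^{\otimes d}\|^2\le e^\ell$. For $\mathbf i=(i_1,\dots,i_d)$, let $P_{\mathbf i}=\mathbb E[P(a)\prod_jb_{i_j}(a_j)]$. Applying the adjoint of $B^{\otimes d}$ to each entry of $P$ gives

$$\sum_{i_1+\dots+i_d=\ell}\|P_{\mathbf i}\|_F^2\le\delta^{-\ell}e^\ell\max_a\|P(a)\|_F^2.$$

Now let $I\subseteq[m]\times[d]$ have size $\ell$ and column degrees $\mathbf i$. Averaging over $w$ shows that $\hat f(I)=m^{-\ell/2}P_{\mathbf i}$ if all row degrees are even, and $\hat f(I)=0$ otherwise.

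Given $\mathbf i$, the set $I$ is determined by listing its row labels column by column. There are at most $(\ell m)^{\ell/2}$ lists in which every label occurs an even number of times. So the squared norm of level $\ell$ is at most
$$(\ell/m)^{\ell/2}\delta^{-\ell}e^\ell\max\|P\|_F^2\le4^{-\ell}\max\|P\|_F^2.$$
The same bound is trivial for $\ell=0$. Summing over $\ell$ completes the proof. ∎

## C A general positivity theorem

Let $n\ge4$, $q=\lceil\log_2n\rceil$ and $\rho=2^{-8}q^{-1/2}$.

**Theorem C.1.** *Suppose $f:\{\pm1\}^n\to\mathbb R^{r\times r}$ takes PSD values and $R\ge 2$ is even. Then $\eta(G)=\|(\mathrm T_\rho f^{\le R}(G))_-\|$ satisfies*
$$\|\eta\|_{L^2}\le4r\,2^{-R/2}\,\|f^{\le R}\|_{L^2}.$$

Put $p=q/(q-1)\in(1,2]$. We will use the duality formula

$$\|K_-\|_{S_q}=\sup\{-\langle\Gamma,K\rangle:\ \Gamma\succeq0,\ \|\Gamma\|_{S_p}\le1\}. \tag{6}$$

### C.1 The two-point inequality

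**Lemma C.2.** *For symmetric matrices $A,B$ of any size,*
$$\tfrac12\sum_\pm\operatorname{tr}(A\pm\rho B)_-^q\le\operatorname{tr}K_-^q,\qquad\text{where } K=\begin{pmatrix}A&B/8\\B/8&A/64\end{pmatrix}.$$

*Proof.* By (6) and continuity, the $q$-th root of the left side is the supremum of $-\langle Q,A\rangle-\rho\langle H,B\rangle$ over symmetric $Q,H$ with $Q\pm H\succ0$ and $\frac12\sum_\pm\operatorname{tr}(Q\pm H)^p\le1$. Fix such a pair and define

$$X=(Q+\rho H)^{1/2},\quad Y=(Q-\rho H)^{1/2},\quad U=\tfrac{X+Y}2,\quad V=\tfrac{X-Y}2,\quad\Gamma=\begin{pmatrix}U\\8V\end{pmatrix}\begin{pmatrix}U&8V\end{pmatrix}.$$

We have $U^2+V^2=Q$ and $UV+VU=\rho H$. So $\langle\Gamma,K\rangle=\langle Q,A\rangle+\rho\langle H,B\rangle$ and $\operatorname{tr}\Gamma^p=\operatorname{tr}(Q+63V^2)^p$. By (6), it suffices to prove

$$\operatorname{tr}(Q+63V^2)^p-\operatorname{tr}Q^p\le\tfrac12\sum_\pm\operatorname{tr}(Q\pm H)^p-\operatorname{tr}Q^p. \tag{7}$$

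For $P,P'\succ0$, view $H$ as a vector and let $\mathcal E(P,P')=\langle H,(P\otimes I+I\otimes P')^{p-2}H\rangle$. This is homogeneous of degree $p-2$, and it is decreasing in $(P,P')$ by Löwner–Heinz.

*The right side of (7).* Let $h(u)=\operatorname{tr}(Q+uH)^p$ for $|u|\le1$. In an eigenbasis of $Q+uH$, with eigenvalues $\lambda_i$,

$$h''(u)=p\sum_{i,j}\frac{\lambda_i^{p-1}-\lambda_j^{p-1}}{\lambda_i-\lambda_j}H_{ij}^2\ge p(p-1)\,\mathcal E(Q+uH,Q+uH)\ge\frac{p(p-1)}2\mathcal E(Q,Q).$$

The quotient is read as a derivative when $\lambda_i=\lambda_j$. The two inequalities use the mean value theorem and $Q+uH\preceq2Q$. So the right side of (7) is at least $\frac{p(p-1)}4\mathcal E(Q,Q)$.

*The left side of (7).* We have $V^2\preceq Q$ and $X^2,Y^2\succeq Q/2$. So $Q+uV^2\preceq128X^2$ for $0\le u\le63$. By Löwner–Heinz, the left side is

$$p\int_0^{63}\operatorname{tr}\big[(Q+uV^2)^{p-1}V^2\big]\,du\le2^{13}p\,\|X^{p-1}V\|_F^2.$$

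Next, $XV+VY=\rho H$. Use an eigenbasis of $X$ on the left and one of $Y$ on the right, with eigenvalues $\alpha_i$ and $\beta_j$. Then $V_{ij}=\rho H_{ij}/(\alpha_i+\beta_j)$, and

$$\|X^{p-1}V\|_F^2=\rho^2\sum_{i,j}\frac{\alpha_i^{2p-2}H_{ij}^2}{(\alpha_i+\beta_j)^2}\le\rho^2\mathcal E(X^2,Y^2)\le2\rho^2\mathcal E(Q,Q).$$

Since $2^{14}\rho^2=\frac1{4q}\le\frac{p-1}4$, this proves (7). ∎

### C.2 Proof of Theorem C.1

For a function $g$ with symmetric matrix values, let $K_g$ be the block matrix indexed by $I,J\subseteq[n]$ with blocks $8^{-|I|-|J|}\hat g(I\triangle J)$. We claim that

$$\mathbb E\operatorname{tr}(\mathrm T_\rho g)_-^q\le\operatorname{tr}(K_g)_-^q. \tag{8}$$

We induct on the number of variables, keeping $q$ and $\rho$ fixed. Write $g=A+G_1B$, where $A,B$ depend on the remaining variables. At each value of those variables, apply Lemma C.2 to $\mathrm T_\rho A$ and $\mathrm T_\rho B$. Then apply the induction hypothesis to $\left(\begin{smallmatrix}A&B/8\\B/8&A/64\end{smallmatrix}\right)$, whose associated block matrix is again $K_g$. This proves (8).

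Now take $g=f^{\le R}$. As an operator on $L^2(\{\pm1\}^n;\mathbb R^r)$, we have $K_g=\mathrm T_{1/8}M_g\mathrm T_{1/8}$, where $M_g$ is multiplication by $g$. Let $\Pi$ project onto degrees at most $R/2$. Then $\Pi K_g\Pi=\Pi K_f\Pi\succeq0$. By (6),

$$\|(K_g)_-\|_{S_q}\le\|K_g-\Pi K_g\Pi\|_{S_q}\le2\,\|(I-\Pi)\mathrm T_{1/4}\|_{S_q}\,\|\mathrm T_{1/2}M_g\mathrm T_{1/2}\|.$$

The last factor is at most $\|g\|_{L^2}$, by Hölder's inequality and hypercontractivity. Also,

$$\|(I-\Pi)\mathrm T_{1/4}\|_{S_q}^q=r\sum_{j>R/2}\binom nj4^{-qj}\le r\,2^{-qR/2}(1+2^{-q})^n\le er\,2^{-qR/2}.$$

Together with (8), this gives $\|\eta\|_{L^2}\le\|\eta\|_{L^q}\le2(er)^{1/q}2^{-R/2}\|g\|_{L^2}$, which implies the theorem. ∎

## D Application: Sparse PCA

In this section we prove Theorem 3.1.

**Normalizing the relaxation.** Append $X$ as a diagonal block of the lifted PSD matrix, and impose $\operatorname{tr}X=1$. This can only decrease the value, and the new size is $r\le2n^D$. Write $\mathrm{ex}=\mathrm{val}_{\mathcal R}-m$.

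For each $x\in\mathcal X$, choose a feasible lift $\tilde x$ of $xx^T/k$. We rescale the lifts by a standard argument, compare [21]. Work on the sum of their ranges, and let $W$ maximize the determinant over their convex hull. Differentiating towards $\tilde x$ gives $\operatorname{tr}(W^{-1}\tilde x)\le r$. Hence $P_x=W^{-1/2}\tilde xW^{-1/2}$ is PSD with $\|P_x\|_F\le r$.

Set $R=2\lceil10D\log_2n\rceil$.

**Lemma D.1.** *For a uniform sign matrix $G$, we have $\mathrm{ex}(G)\ge0$ and $\|\mathrm{ex}(G)\|_{L^2}\ge c'\Phi(R)/\log n$.*

*Proof.* For a sign matrix and $x\in\mathcal X$,

$$\tfrac1k\|Gx\|^2-m=\tfrac1k\sum_{j\ne j'}x_jx_{j'}\langle G_j,G_{j'}\rangle. \tag{9}$$

Averaging over $x$ shows that $\mathrm{ex}(G)\ge0$. Choosing $x_j=G_{1j}$ for $j\le k$ shows that $\mathbb E\,\mathrm{ex}(G)\ge k-1$. This proves the lemma if $\Phi(R)<1000k$. Otherwise $\tau\ge1$, and Appendix B applies.

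Let $k'=\min(k,\|a\|_0)$. Define $x(a)\in\mathcal X$ by keeping the first $k'$ nonzero coordinates of $a$, and putting ones on $k-k'$ of its zero coordinates. Let $f=\mathbb E_{a,w}[P_{x(a)}L_{a,w}]$, which takes PSD values. By Lemma B.1 and Theorem C.1, $\|\eta\|_{L^2}\le8r^22^{-R/2}\le n^{-2}$.

Put $\nu_{a,w}=\mathrm T_\rho L_{a,w}^{\le R}$ and

$$Y(G)=\mathbb E_{a,w}\big[\nu_{a,w}(G)\,\widetilde{x(a)}\big]+\eta(G)W=W^{1/2}\big(\mathrm T_\rho f^{\le R}(G)+\eta(G)I\big)W^{1/2}\succeq0.$$

This is a linear combination of lifts, with total weight $Z=\mathbb E_{a,w}\nu_{a,w}+\eta$. Lemma B.1 with $P=1$ gives $\|Z\|_{L^2}\le3$.

The appended block $X(G)$ of $Y(G)$ is PSD and has trace $Z$. If $Z=0$, then $X=0$. Otherwise $Y/Z$ is a PSD affine combination of lifts, so it satisfies every constraint exactly. In both cases,

$$Z\cdot\mathrm{ex}(G)\ge\langle G^TG-mI,X(G)\rangle.$$

We now take expectations over $G$. The polynomial (9) is homogeneous of degree 2 in $G$. Under $L_{a,w}$, the columns are independent with means $\tau a_jw/\sqrt m$. Therefore

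$$3\|\mathrm{ex}(G)\|_{L^2}\ge\mathbb E[Z\cdot\mathrm{ex}(G)]\ge\frac{\rho^2\tau^2}k\,\mathbb E[k'(k'-1)]-m\,\mathbb E\eta\ge\frac{\rho^2k\tau^2}{20}-\frac1n.$$

The last step uses that $k'\ge k/4$ with high probability. Since $k\tau^2=\Phi(R)/1000$ and $\rho^2=\Theta(1/\log n)$, the lemma follows. ∎

*Proof of Theorem 3.1.* Let $G$ be the matrix of signs of $S$. For each fixed $X$ of trace one,
$$\mathbb E\big[\langle S^TS-mI,X\rangle\mid G\big]=\tfrac2\pi\langle G^TG-mI,X\rangle.$$
So $\mathbb E[\mathrm{ex}(S)\mid G]\ge\frac2\pi\mathrm{ex}(G)\ge0$. By Jensen's inequality, Lemma D.1 and (3),

$$v:=\|\mathrm{ex}(S)\|_{L^2}=\Omega\big(\Phi(D)/\log^{3/2}n\big).$$

Since $D\le k$, (3) gives $\Phi(D)^2\ge mk$, and so $v^2=\Omega(m\log n)$.

The function $\sqrt{\mathrm{val}_{\mathcal R}(S)}=\sup_X\|SX^{1/2}\|_F$ is 1-Lipschitz. With $\bar v=\mathbb E\,\mathrm{ex}(S)\ge0$, the Poincaré inequality gives $\operatorname{Var}\mathrm{ex}(S)\le4(m+\bar v)$. Thus $v^2\le\bar v^2+4\bar v+4m$, which forces $\bar v\ge v/2$ for large $n$. By Chebyshev's inequality, $\mathrm{ex}(S)\ge\bar v/2$ except with probability $16(m+\bar v)/\bar v^2=o(1)$. ∎

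## E Sparse PCA: Matching upper bounds

In this section we prove Theorem 3.2. The parameters $\tau,s,t,p$ are chosen afresh. For a large constant $C_0$, put

$$\ell=\Big\lfloor\frac D{C_0\log n}\Big\rfloor,\quad M=1+\frac m\ell,\quad N=\frac d\ell,\quad K=\frac k\ell,\quad\tau_s^2=\Big(\frac{N+\sqrt{NM^s}}K\Big)^{1/s}.$$

Then $2\le\ell\le k/2$ and $\Phi(\ell)=k\inf_s\tau_s^2$. By (3), it suffices to prove $\mathrm{SoS}_D(S)\le m+\Phi(\ell)\log^{O(1)}n$.

Let $S_j$ be the columns of $S$, and let $S_J$ be the submatrix with column set $J$. By Gaussian concentration and a union bound, with high probability $\|S\|\le\sqrt m+2\sqrt d$ and

$$\|S_J\|^2\le m+\theta\ \text{ for all }|J|\le\ell,\qquad\|S_j\|^2\ge m-\theta\ \text{ for all }j,\qquad\text{where }\theta=O(\ell\sqrt M\log n). \tag{10}$$

We write $P\preceq Q$ if $Q-P$ is a sum of squares modulo the constraints. Such inequalities between sums of squares can be multiplied, and their degrees add. We use the same notation for averages of these inequalities, which remain valid under pseudo-expectations.

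Put $y_j=x_j^2$ and $y^J=\prod_{j\in J}y_j$. Modulo the constraints, $y_j$ and $1-y_j$ are squares, and $y^J\sum_{j\notin J}y_j=(k-|J|)y^J$. In particular, every symmetric polynomial in $y$ reduces to a constant.

### E.1 Two simple certificates

The spectral bound gives $\mathrm{SoS}_D(S)\le\|S\|^2\le m+O(k\tau_1^2)$.

The second certificate is the known bound from [4], whose short proof we include. Write $\|Sx\|^2-mk=\mathrm{Off}+\mathrm{Diag}$, where $\mathrm{Diag}=\sum_jy_j(\|S_j\|^2-m)$. By (10), $\pm\mathrm{Diag}\preceq k\theta$, and $y^J(\|S_Jx_J\|^2-m\|x_J\|^2)\preceq\ell\theta\,y^J$ for $|J|=\ell$. Summing over $J$ and dividing by $\binom{k-1}{\ell-1}$ gives $\frac{\ell-1}{k-1}\mathrm{Off}+\mathrm{Diag}\preceq k\theta$. Hence

$$\mathrm{SoS}_D(S)\le m+5K\theta=m+O(k\sqrt M\log n).$$

We always have $\tau_s^2\ge1$ and $\tau_s^2\ge\sqrt M(\sqrt N/K)^{1/s}$. So the second certificate proves the theorem if $M\le2$ or $K^2\le N$.

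Assume from now on that $M>2$ and $K^2>N$. Then $\sqrt M(\sqrt N/K)^{1/s}$ increases with $s$, and it is within a factor 2 of $\tau_s^2$ once $M^s>N$. We can therefore fix $s$ with $M^{s-1}\le N$ and $k\tau_s^2\le2\Phi(\ell)$. If $s=1$, the spectral bound suffices.

So let $2\le s\le1+\log_2n$, and put $t=s-1$, $\tau=\tau_s$ and $\Gamma=N+\sqrt{NM^s}=K\tau^{2s}$. For $1\le i\le t$, the inequality $K>\sqrt N$ gives $K\tau^{2i}\ge\sqrt{NM^i}\ge M^i$. In particular,

$$M\le N,\qquad M\le K\tau^2,\qquad M^t\le K\tau^{2t}. \tag{11}$$

### E.2 Passing to a unit vector

Introduce variables $w\in\mathbb R^m$, and let $\xi_j=\langle S_j,w\rangle$ and $\mu=\frac1k\sum_jy_j\xi_j^2$.

**Proposition E.1.** *There is an even $H=O(s\ell)$ such that, with high probability, every degree $H$ pseudo-expectation $\tilde{\mathbb E}'$ satisfying $y_j^2=y_j$, $\sum_j y_j=k$ and $\|w\|^2=1$ has $\tilde{\mathbb E}'\mu\le\tau^2\log^{O(1)}n$.*

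*Proof of Theorem 3.2 from Proposition E.1.* Choose $C_0$ so that $D\ge8H$. Let $\tilde{\mathbb E}$ be a degree $D$ pseudo-expectation for (1), and let $\omega=\|Sx\|^2$. We may assume $\tilde{\mathbb E}\omega>0$. By Cauchy–Schwarz, the sequence $\tilde{\mathbb E}\omega^i$ is log-convex. So $\tilde{\mathbb E}\omega^{H+1}\ge\tilde{\mathbb E}\omega\cdot\tilde{\mathbb E}\omega^H>0$.

If $P(y,w)$ is homogeneous of degree $e$ in $w$, set $\tilde{\mathbb E}'P=0$ for odd $e$, and
$$\tilde{\mathbb E}'P=\tilde{\mathbb E}\big[\omega^{H-e/2}P(y,Sx)\big]\big/\tilde{\mathbb E}\omega^H$$
for even $e$. This functional satisfies the three constraints. For $P=\sum_eP_e$,

$$\tilde{\mathbb E}\omega^H\cdot\tilde{\mathbb E}'P^2=\tilde{\mathbb E}\Big[\Big(\sum_{e\text{ even}}\omega^{\frac{H-e}2}P_e\Big)^2+\omega\Big(\sum_{e\text{ odd}}\omega^{\frac{H-1-e}2}P_e\Big)^2\Big]\ge0,$$

so $\tilde{\mathbb E}'$ is a pseudo-expectation. Finally, $\omega^2=(\sum_jx_j\cdot y_j\langle S_j,Sx\rangle)^2\preceq k\sum_jy_j\langle S_j,Sx\rangle^2$. Hence $\tilde{\mathbb E}\omega/k\le k\,\tilde{\mathbb E}'\mu\le\Phi(\ell)\log^{O(1)}n$. ∎

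### E.3 Norm bounds

Let $\Pi_L$ be the projection of $(\mathbb R^m)^{\otimes L}$ onto symmetric tensors. We drop the subscript when it is clear. The rank $r_L=\binom{m+L-1}L$ satisfies $r_{L+L'}\le r_Lr_{L'}$. Also $r_L\le e^\ell M^L$, because $\sum_Lr_LM^{-L}=(1+\ell/m)^m$.

View $\Pi_L$ as a tensor with $L$ row indices and $L$ column indices. In a flattening, call an index *crossed* if it has been moved to the opposite side.

**Lemma E.2.** *A flattening of $\Pi_L$ with $\alpha$ crossed indices has squared norm at most $e^{2\ell}M^{\min(\alpha,2L-\alpha)}$.*

*Proof.* For a uniform complex unit vector $v$, we have $\Pi_L=r_L\,\mathbb E(vv^*)^{\otimes L}$. So the flattening equals $r_L\,\mathbb E[\varphi_{a,a'}\varphi_{L-a,L-a'}^T]$, where $\varphi_{a,a'}=v^{\otimes a}\otimes\bar v^{\otimes a'}$ and $a-a'=L-\alpha$.

View a unit tensor $X$ as an $m^{a'}\times m^a$ matrix. Its pairing with $\varphi_{a,a'}$ has mean square at most $\mathbb E\|Xv^{\otimes a}\|^2\le1/r_a$, and likewise at most $1/r_{a'}$. By Cauchy–Schwarz, the squared norm of the flattening is at most

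$$\frac{r_L^2}{r_{\max(a,a')}\,r_{L-\min(a,a')}}\le r_{L-\max(a,a')}\,r_{\min(a,a')}\le e^{2\ell}M^{L-|a-a'|}.\qquad∎$$

We use two sources of auxiliary randomness. First, write $S=s^{-1/2}(S^0+\dots+S^t)$ with independent standard Gaussian matrices $S^a$. Second, place each $j\in[d]$ independently and uniformly into one of the blocks $B_1,\dots,B_\ell$.

Put $\phi_j=S_j^1\otimes\dots\otimes S_j^t$. A tuple as a subscript denotes the product, or tensor product, over its entries.

Fix the blocks, disjoint sets $O,O'\subseteq[\ell]$, and $\mathbf h\in\prod_{b\in O'}B_b$. Define a block matrix $\mathcal M=\mathcal M_{O,\mathbf h}$, indexed by $\mathbf i,\mathbf j\in\prod_{b\in O}B_b$, by

$$\mathcal M(\mathbf i,\mathbf j)=\mathbf 1[i_b\ne j_b\text{ for all }b\in O]\;\big\langle\phi_{\mathbf h}\otimes\phi_{\mathbf i},\,\Pi(\phi_{\mathbf h}\otimes\phi_{\mathbf j})\big\rangle\;(\Pi S^0_{\mathbf j})(\Pi S^0_{\mathbf i})^T.$$

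Note that $S^0_{\mathbf j}$ appears on the row side.

**Lemma E.3.** *For $p=\lceil\log n\rceil$, we have $(\mathbb E\|\mathcal M\|^p)^{1/p}\le(Cp)^{s\ell}M^{t|O'|}\Gamma^{|O|}$.*

*Proof.* Let $o=|O|$ and $\psi=\Pi\phi_{\mathbf h}$. We may replace $\phi_{\mathbf h}$ by $\psi$ in the definition of $\mathcal M$. Since $\mathbb E\|\psi\|^2=r_{t|O'|}$, hypercontractivity bounds the $L^p$ norm of $\|\psi\|^2$ by $e^\ell(2pM)^{t|O'|}$. We condition on $\psi$, which is independent of the columns in the blocks indexed by $O$.

Split each block at random into two parts, and keep only the entries that have every $i_b$ in the first part and every $j_b$ in the second. Then $\mathcal M$ is $4^o$ times the average of the resulting matrices. So it suffices to treat a fixed split.

For a fixed split, the matrix has the form in Fact A.1, with $2so$ independent Gaussian vectors. Each of the $2o$ labels $i_b,j_b$ owns $s$ Gaussian indices, and each such index is a pair in $[m]\times[d]$. Every flattening has dimension at most $n^{3s\ell}$, so its $S_p$ norm is at most $e^{3s\ell}$ times its operator norm.

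Fix a flattening. Call a Gaussian index crossed if it is owned by some $i_b$ and lies on the column side, or is owned by some $j_b$ and lies on the row side. Let $\sigma$ be the number of labels that own a crossed index. The coefficient tensor is a tensor product of the following factors, so the norms of their flattenings multiply.

1. For each label, there is an equality tensor on its $[d]$-coordinates. Its squared norm is at most 1 if the label owns a crossed index, and at most $|B_b|$ otherwise. By AM–GM, $\prod_b(1+|B_b|/N)\le2^\ell$. So these factors contribute at most $4^\ell N^{2o-\sigma}$ to the squared norm.

2. There are two copies of $\Pi_o$, attached to $S^0$. Together they have at most $\sigma$ crossed indices. By Lemma E.2 they contribute at most $e^{4\ell}M^\sigma$.

3. There is a symmetrizer contracted on both sides with $\psi$. Among its $2to$ free indices, some number $\alpha\le t\sigma$ are crossed. We may apply Lemma E.2 with the contracted indices either all uncrossed or all crossed. This gives a contribution of at most
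$$e^{2\ell}\|\psi\|^4M^{\min(\alpha,2to-\alpha)}\le e^{2\ell}\|\psi\|^4M^{t\min(\sigma,o)}.$$

It remains to bound $N^{2o-\sigma}M^{\sigma+t\min(\sigma,o)}$. For $\sigma\le o$ it equals $(N^2)^{o-\sigma}(NM^s)^\sigma$. For $\sigma>o$ it equals $(NM^s)^o(M/N)^{\sigma-o}$. By (11), both are at most $\Gamma^{2o}$. So every flattening has norm at most $C^\ell\|\psi\|^2\Gamma^o$, and Fact A.1 gives the lemma. ∎

### E.4 Proof of Proposition E.1

Let $\mathcal L$ denote a factor $(\log n)^{O(s\ell)}$ that may change from line to line. All inequalities below have degree $O(s\ell)$, and we take $H$ to be an even bound on these degrees. Define

$$Y_b=\sum_{j\in B_b}y_j(\xi_j^{2t}+\tau^{2t}),\qquad k_b=\sum_{j\in B_b}y_j.$$

We will bound the average of $\prod_bY_b$ from both sides.

**Step 1: A product inequality.** Put $c_j=y_j\xi_j^{t-1}$ and $\zeta_j=\langle S_j^0,w\rangle$. Let $u_b=\sum_{j\in B_b}c_j\zeta_j\phi_j$ and $Z_b=\langle u_b,w^{\otimes t}\rangle$. Since tensor powers of $w$ are symmetric, Cauchy–Schwarz gives, for every $A\subseteq[\ell]$,

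$$\prod_{b\in A}Z_b^2\preceq\Big\|\Pi\bigotimes_{b\in A}u_b\Big\|^2=\sum_{O\subseteq A}\ \sum_{\mathbf h\in\prod_{b\in A\setminus O}B_b}c_{\mathbf h}^2\zeta_{\mathbf h}^2\;v_O^T\mathcal M_{O,\mathbf h}v_O.$$

Here $v_O=(c_{\mathbf i}w^{\otimes|O|})_{\mathbf i}$, and we grouped terms by the set $O$ of blocks in which the two columns differ. Modulo the constraints, $\|v_O\|^2=\prod_{b\in O}\sum_{j\in B_b}c_j^2$.

There are at most $(d+2)^\ell$ matrices $\mathcal M_{O,\mathbf h}$. By Lemma E.3 and Markov's inequality, all their norms are at most $\mathcal LM^{t|A\setminus O|}\Gamma^{|O|}$, outside an event $\mathcal B$ of probability at most $n^{-20s\ell}$.

On $\mathcal B$ we use the crude bound $Z_b^2\preceq(n(1+g))^{4s}$, where $g=\max|S^a_{ij}|$. With $\Delta=\mathbf 1_{\mathcal B}(n(1+g))^{4s\ell}$, we therefore always have

$$\prod_{b\in A}Z_b^2\preceq\mathcal L\prod_{b\in A}\sum_{j\in B_b}c_j^2(M^t\zeta_j^2+\Gamma)+\Delta. \tag{12}$$

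Since $s\ell\le n$, Gaussian moment bounds give $\mathbb E(1+g)^{8s\ell}\le n^{8s\ell}$. By Cauchy–Schwarz, $\mathbb E\Delta\le n^{-2s\ell}$. So with high probability $S$ satisfies both (10) and $\mathbb E[\Delta\mid S]\le n^{-2\ell}$. We fix such an $S$, together with a pseudo-expectation $\tilde{\mathbb E}'$.

**Step 2: Averaging over the matrices $S^a$.** Given $S$, the variables $\langle S_j^a,w\rangle$ have mean $\xi_j/\sqrt s$, variance $1-1/s$ and pairwise covariance $-1/s$, modulo $\|w\|^2=1$. Different columns remain independent. By Wick's formula, the conditional mean of $Z_b$ is $s^{-s/2}\bar Z_b$, where

$$\bar Z_b=\sum_{j\in B_b}y_j\xi_j^{t-1}h_s(\xi_j)$$

and $h_s$ is the monic Hermite polynomial.

A nonnegative univariate polynomial is a sum of squares, so $\tau^2\xi_j^{2t-2}\preceq\xi_j^{2t}+\tau^{2t}$. By (11), the conditional mean of the $b$-th factor on the right of (12) is therefore at most $(2M^t+\Gamma/\tau^2)Y_b\preceq3K\tau^{2t}Y_b$.

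Let $\bar\Delta$ be the mean of $\Delta$ given $S$ and the blocks. Averaging (12), and using $(\mathbb EP)^2\preceq\mathbb EP^2$ and $s=O(\log n)$, we obtain

$$\prod_{b\in A}\bar Z_b^2\preceq\mathcal L\Big(\prod_{b\in A}K\tau^{2t}Y_b+\bar\Delta\Big). \tag{13}$$

**Step 3: The upper bound.** For all real $\xi$,
$$\xi^{2t}\le2\xi^{t-1}h_s(\xi)+3s^{2t}.$$
Indeed, the roots of $h_s$ are real and symmetric, and the squares of the positive roots sum to $\binom s2$. So $h_s(\xi)/\xi^s\ge\frac12$ for $|\xi|\ge s$, and $|h_s(\xi)|\le s^s$ for $|\xi|\le s$.

It follows that $0\preceq Y_b\preceq2\bar Z_b+4s^{2t}\tau^{2t}k_b$, and hence $Y_b^2\preceq8\bar Z_b^2+32s^{4t}\tau^{4t}k_b^2$. Multiply over $b$, expand, and apply (13) to each term. We use $\tau^{2t}k_b\preceq Y_b$ in the main terms and $k_b\preceq n$ in the error terms. This gives

$$\prod_bY_b^2\preceq\mathcal L\,\tau^{2t\ell}\prod_bY_b(K+k_b)+\mathcal L\,\tau^{4t\ell}n^{2\ell}\bar\Delta.$$

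Applying $2PQ\preceq P^2+Q^2$ with $P=\prod_bY_b$, we get

$$\prod_bY_b^2\preceq\mathcal L\,\tau^{4t\ell}\Big(\prod_b(K+k_b)^2+n^{2\ell}\bar\Delta\Big).$$

Now average over the blocks. The average of $\prod_b(K+k_b)^2$ is symmetric in $y$, so it reduces to a constant. Evaluating at a feasible $y$ and using AM–GM shows that this constant is at most $(2K)^{2\ell}$. The average of $n^{2\ell}\bar\Delta$ is at most 1. By Cauchy–Schwarz,

$$\tilde{\mathbb E}'\,\mathbb E_{\text{blocks}}\prod_bY_b\le\mathcal L\,(K\tau^{2t})^\ell. \tag{14}$$

**Step 4: The lower bound.** Put $\chi_j=\xi_j^2+2(m+\theta)/k$. By (10) and (11), the constant term is $O(\tau^2\log n)$. So $\chi_j^t\preceq O(\log n)^t(\xi_j^{2t}+\tau^{2t})$.

For $|J|<\ell$, we have $\sum_{j\in J}y_j\xi_j^2\preceq m+\theta$ and $\sum_{j\notin J}y_j\succeq k/2$. Hence $\sum_{j\notin J}y_j\chi_j\succeq k\mu$. For any sums of squares $\chi$ and $\mu$,

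$$\chi^t-t\mu^{t-1}\chi+(t-1)\mu^t=(\chi-\mu)^2\sum_{i=0}^{t-2}(i+1)\mu^i\chi^{t-2-i}\succeq0.$$

Multiplying by $y_j$ and summing over $j\notin J$ gives $\sum_{j\notin J}y_j\chi_j^t\succeq k\mu^t$. Applying this $\ell$ times,

$$\mathcal L\cdot\mathbb E_{\text{blocks}}\prod_bY_b\succeq\ell^{-\ell}\sum_{j_1,\dots,j_\ell\text{ distinct}}\ \prod_by_{j_b}\chi_{j_b}^t\succeq(K\mu^t)^\ell.$$

Comparing with (14) and using log-convexity of the moments of $\mu$, we conclude that $(\tilde{\mathbb E}'\mu)^{t\ell}\le\tilde{\mathbb E}'\mu^{t\ell}\le\mathcal L\,\tau^{2t\ell}$. Since $s\le2t$, we have $\mathcal L^{1/(t\ell)}=\log^{O(1)}n$. This proves Proposition E.1, and with it Theorem 3.2. ∎
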